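# The Communication Cost of Private Constraints in Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much two players must communicate to reach an $\epsilon$-approximate Nash equilibrium of a potential game when each is restricted to a privately known convex set of mixed strategies. For $m\ge \mathrm{poly}(1/\epsilon)$ actions, we show that the answer is $\Theta(\epsilon^{-3}\log^2 m)$ bits. The lower bound holds for randomized protocols, and even when the players share one cost matrix that is known to both. It follows that players who observe each other's actions need $\Theta(\epsilon^{-3}\log m)$ rounds of play, a rate attained by best responses to sampled actions.

## 1 Introduction

Budgets, fuel limits and safety requirements restrict the strategies that an agent may use, and often only that agent knows them. Patris, Stavroulakis, Kalogiannis, Zhang and Panageas [17] model this situation by a normal-form potential game with private convex constraints. They give a gradient method, IGD, in which no agent reads the constraints of another, and bound its number of iterations by $O(\epsilon^{-6})$.

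Some information about the constraints must still pass between the agents, and this paper determines how much. To isolate the effect of the constraints, consider two players with a common, public cost matrix. Without constraints they need no communication, since both can locate the smallest entry. We ask what it costs them to find an equilibrium once each has a private feasible set.

**Our contributions.** We prove that the cost is $\Theta(\epsilon^{-3}\log^2m)$ bits whenever $m\ge\epsilon^{-C}$, for an absolute constant $C$ (Theorem 4.8). The new part is the lower bound. It holds with linear constraints, a constant Slater margin, and the relaxed solution concept of [17]. The table compares it with upper bounds for neighboring two-player problems (Proposition A.1).

| Costs | Private constraints | Bits |
|---|---|---|
| common, public | one player only | $O(\log m)$ |
| potential game | at most $d$ linear ones per player | $O((d+1)\epsilon^{-1}\log(m/\epsilon))$ |
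| zero-sum | convex | $O(\epsilon^{-2}\log^2m)$ |
| **common and public, or any potential game** | **convex** | $\Theta(\epsilon^{-3}\log^2m)$ |

Thus, under private constraints, identical interests are more expensive than opposite interests by a factor of order at least $1/\epsilon$. We also show that a gradient method tolerating errors of size $\gamma$ needs $\Omega(\gamma^2/\epsilon^3)$ iterations (Corollary 4.9).

**Technical overview.** Best-response dynamics take $O(1/\epsilon)$ steps, and each step can be described with $O(\epsilon^{-2}\log^2m)$ bits. To show that this product is necessary, we hide a chain of $\Theta(1/\epsilon)$ puzzles in the two feasible sets. Each puzzle requires a message of that length, which we encode in a mixed strategy so that reproducing it is worth $\Theta(\epsilon)$.

There are two obstacles. First, a path whose steps gain $\gamma$ can be stalled by mixing in a $\gamma$-fraction of the previous step, at a regret of only $\gamma^2$. A plain path therefore gives just $\epsilon^{-1/2}$ steps. We use $\Theta(\epsilon^{-1/2})$ *epochs*, each containing $\Theta(\epsilon^{-1/2})$ puzzles whose answers accumulate in separate *slots*. Second, we must exclude equilibria spread over several epochs. Our payoffs push the players forward when they are well coordinated and backward otherwise.

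**Related work.** Communication bounds for learning in games go back to [8, 11]. For general bimatrix games see [5, 10], and for pure equilibria of potential games see [4]. The closest result is that of Babichenko and Rubinstein [6], who prove a $\mathrm{poly}(m)$ lower bound for mixed equilibria of two-player potential games at inverse-polynomial accuracy. There the payoffs are private and the strategies are unconstrained, so $O(\epsilon^{-1}\log m)$ bits suffice and the exponent of $1/\epsilon$ cannot exceed one. We borrow two ideas from this line of work. Players display their inputs to a lifting gadget [4, 5, 6], and the potential leads forward on a hidden line and backward near it [6, 12].

Algorithms for constrained potential games and their Markov extensions appear in [1, 13, 14, 17]. Our upper bound is a routine combination of coordinate ascent [1, 20] with sampling [2, 15]. The exponent $3$ also appears in oracle lower bounds for stochastic nonconvex optimization [3], but those do not apply to arbitrary messages. Golowich [9] shows, conditionally, that the sampling bound of [15] is essentially optimal for running time in general bimatrix games. His embedding of a scaled cube in a small simplex is a relative of our Lemma 4.5. Finally, we use the lifting theorem of [7], secret sharing [19] and coset coding [16].

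## 2 Preliminaries

### 2.1 Notation and Definitions

**Notation.** We write $[m]=\{1,\dots,m\}$, $\Delta$ for the probability simplex on $[m]$, and $e_j$ for its vertices. Logarithms are in base $2$. Unless stated otherwise, implied constants are absolute.

**Potential games.** Each of $n$ players has action set $[m]$ and a cost $C_i:[m]^n\to[0,1]$, extended multilinearly to mixed strategies. There is a function $\Phi$ with
$$C_i(x_i',x_{-i})-C_i(x)=\Phi(x_i',x_{-i})-\Phi(x)$$
for all $i,x,x_i'$. Changing one strategy at a time shows that $\max\Phi-\min\Phi\le n$. Player $i$ has a nonempty compact feasible set $S_i=\{x_i\in\Delta: g_{i,j}(x_i)\le0\ \text{for all } j\}$, where the $g_{i,j}$ are convex.

**Definition 2.1 (Approximate equilibrium).** A profile $x$ is an *$\epsilon$-equilibrium* if $x_i\in S_i$ and $C_i(x)\le C_i(x_i',x_{-i})+\epsilon$ for all $i$ and all $x_i'\in S_i$. It is a *weak $\epsilon$-equilibrium* if the requirement $x_i\in S_i$ is relaxed to $g_{i,j}(x_i)\le\epsilon$ for all $j$.

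The solution concept of [17] also permits deviations to $\epsilon$-feasible strategies. It implies a weak $O(\epsilon)$-equilibrium, and it is implied by an $\epsilon$-equilibrium for the relaxed sets. Both of our bounds therefore apply to it.

### 2.2 Problem Statement

There are two players, Alice and Bob. Each knows their own cost function and constraints, and they share random coins. After exchanging messages, each outputs only their own strategy. The resulting profile must be an approximate equilibrium with probability at least $2/3$. We count the worst-case number of bits exchanged.

We also consider *repeated play*. In each round the players choose actions and observe each other's choice, and there are no other messages. A procedure with $R$ rounds is a protocol with $2R\lceil\log m\rceil$ bits.

## 3 Hidden Chains and Constrained Games

This section defines a search problem and a game whose equilibria solve it. In this game the players *maximize* a common payoff. We return to costs in Lemma 4.7.

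### 3.1 The Chain Problem

Let $W$ be a large multiple of $10^7$, and let $\nu$ be an integer with $N:=2^\nu\ge W^{14}$. Put
$$\delta=W^{-2},\qquad h=10^4/W,\qquad K=W/10^7,\qquad T=2K,\qquad H=W^4\nu .$$
Note that $hK=10^{-3}$ and $N\ge W^7\nu$. Let $\mathbb F$ be the field with $N$ elements. We identify $\mathbb F$ with $\{0,1\}^\nu$, and $[W]$ with a set of nonzero elements of $\mathbb F$.

Fix a $\nu\times H$ matrix $G$ over $\mathbb F_2$ such that every nontrivial combination of its rows has weight greater than $H/4$. A random matrix has this property with probability at least $1-2^\nu e^{-H/8}>0$. Deleting at most $H/4$ columns leaves $G$ of full row rank. Hence, if $\xi$ is a uniform solution of $G\xi=\pi$, any $H/4$ bits of $\xi$ are jointly uniform, whatever $\pi$ is.

**Definition 3.1 (Chain).** A *chain* consists of polynomials $P_1,\dots,P_T$ over $\mathbb F$ of degree less than $W/2$, with $P_t=0$ for $t<K$. Its *colors* are $c_0=c_1=0$ and $c_{t+1}=P_t(0)$.

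A string $z$ *encodes* the chain if it consists of one record for each $(t,c)\in[T]\times\mathbb F$, as follows. All records have the same layout, and those with $c\ne c_t$ are zero. The record $(t,c_t)$ contains:

- a *flag*, equal to $1$;
- a *pointer* of $\nu$ bits, equal to $c_{t-1}$;
- for each $k\in[W]$ and $\pi\in\mathbb F$, a *test bit* $\mathbf 1[\pi=P_t(k)]$;
- for each $k\in[W]$, a *hint* $\xi_{t,k}\in\{0,1\}^H$ with $G\xi_{t,k}=P_t(k)$.

The *chain problem* is to output $c_T$ given $z$. If $z$ encodes no chain, every output is accepted.

The length of $z$ is at most $N^3$. Let $b=\kappa\nu$, where $\kappa$ is a sufficiently large absolute integer. In the *two-party chain problem*, each bit of $z$ is the inner product mod $2$ of a $b$-bit block held by Alice and a $b$-bit block held by Bob. Their inputs are denoted by $\alpha$ and $\beta$.

We write $\alpha_{t,c,k}$ for Alice's blocks for hint $k$ of record $(t,c)$, and $\alpha^{\leftarrow}_{t,c}$ for her blocks for its pointer, and similarly for Bob. The string of blockwise inner products of $a$ and $a'$ is denoted by $a*a'$.

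### 3.2 The Plan Game

The players' pure strategies in this game are called *plans*. They will later become mixed strategies of a fixed matrix game. Call $(t,c)\in[T]\times\mathbb F$ *admissible* if $t>K$ or $c=0$. Every $(t,c_t)$ is admissible. A *slot assignment* is a partial function $s:[W]\to\mathbb F$, and $|s|$ is its number of filled slots.

**Definition 3.2 (Plans).** A plan of Alice is $\sigma=(t,c,s)$, where $(t,c)$ is admissible and $s$ is a slot assignment. It determines two signals:

- the *forward signal* $f_\sigma=(t,c,k,\alpha_{t,c,k})$, where $k$ is the first empty slot (there is no such signal if all slots are filled);
- the *backward signal* $r_\sigma=(t,c,\alpha^\leftarrow_{t,c})$.

A plan of Bob is $\tau=(t,c,c',s,f,r)$, where $t\le T-1$, both $(t,c)$ and $(t+1,c')$ are admissible, $s$ is a slot assignment, and:

- $f$ is absent, or $f=(t,c,k,a)$ with slot $k$ filled and $s(k)=G(a*\beta_{t,c,k})$;
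- $r$ is absent, or $r=(t+1,c',a)$ with $a*\beta^\leftarrow_{t+1,c'}=c$.

Bob's plan is *complete* if $s$ is the restriction to $[W]$ of a polynomial $P$ of degree less than $W/2$ with $P(0)=c'$. For either player, $t$ is the *epoch* of the plan.

Each player can list their own plans from their own input. Suppose now that $z$ encodes a chain. Alice's plan is *true* if $c=c_t$. Two plans *match* if Alice's is true and her pair $(t,c)$ equals Bob's pair $(t,c)$ or his pair $(t+1,c')$.

If both plans begin with the same pair $(t,c_t)$, let $J$ be the number of slots $k$ with $s_\sigma(k)=s_\tau(k)=P_t(k)$. Otherwise let $J=0$. The common payoff is $V=V_{\rm out}+V_{\rm in}$, where
$$V_{\rm out}=\big(1+4h(t_\sigma+t_\tau)\big)\mathbf 1[\text{match}]-3h(t_\sigma+t_\tau),$$
$$V_{\rm in}=\delta\Big(320J-40|s_\sigma|-4|s_\tau|+20\cdot\mathbf 1[f_\sigma=f_\tau]+W\cdot\mathbf 1[r_\sigma=r_\tau]+2W\cdot\mathbf 1[\tau\text{ complete}]\Big).$$
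An absent signal equals nothing. Directly from the definitions,
$$\max V_{\rm in}-\min V_{\rm in}\le 400/W,\qquad |V-\mathbf 1[\text{match}]|\le0.02. \tag{1}$$

In the intended play, Alice signals her first empty slot. Bob copies the signal, which tells him how to fill that slot, and Alice then copies the slot. Once the slots are full, Bob displays the next color and Alice moves to the next epoch.

## 4 Main Result

We first give an algorithm and then prove that it is optimal. Omitted proofs are in Appendix B.

### 4.1 Algorithm SBR

> **Algorithm SBR (Sampled Best Response).** Set $R=\lceil24n/\epsilon\rceil$ and $k=\lceil32\epsilon^{-2}\ln(12nRm)\rceil$. Each player starts at some $x_i\in S_i$. Using the shared coins, draw $R'$ uniformly from $[R]$ and perform $R'-1$ sweeps. A sweep does the following for $i=1,\dots,n$.
>
> 1. Play $k$ independent rounds from the current profile.
> 2. Player $i$ computes the vector $\hat v$ of average costs of her $m$ actions against the observed actions of the others.
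> 3. She finds $x_i'\in\arg\min_{S_i}\langle\hat v,\cdot\rangle$, and switches to it if $\langle\hat v,x_i-x_i'\rangle>\epsilon/2$.
>
> Output the current profile.

**Proposition 4.1.** *With probability at least $2/3$, SBR outputs an $\epsilon$-equilibrium. It uses $O(n^2\epsilon^{-3}\log(nm/\epsilon))$ rounds.*

*Proof.* Imagine that all $R$ sweeps are run. By Hoeffding's inequality, with probability at least $5/6$ every $\hat v$ is within $\epsilon/8$ of the true cost vector in every coordinate. In that case each switch lowers $\Phi$ by more than $\epsilon/4$, so at most $4n/\epsilon\le R/6$ sweeps contain a switch. A sweep without a switch starts at a $(3\epsilon/4)$-equilibrium. The output is the profile at the start of sweep $R'$. ∎

### 4.2 Analysis of the Lower Bound

We begin with the hardness of the chain problem.

**Lemma 4.2 (Hardness of the chain).** *Every randomized protocol for the two-party chain problem with error $1/3$ uses $\Omega(W^6\nu^2)$ bits.*

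Next we analyze the plan game. Fix a $\delta$-equilibrium in mixtures of plans. The *mass* of a set of plans is its probability. We repeatedly use the following observation.

> **(R)** If each plan in a set has a replacement that raises the expected payoff by at least $\gamma$, then the set has mass at most $\delta/\gamma$.

Let $p_t$ be the mass of Alice's true plans in epoch $t$. Let $\bar q_t$ be the mass of all of Bob's plans in epoch $t$. Within that epoch, let $q_t$ be the mass with $c=c_t$ and $q_t^+$ the mass with $c'=c_{t+1}$. Bob's quantities are zero for $t\in\{0,T\}$.

**Lemma 4.3 (Adjacent colors).** *For every $t\in[T-1]$:*

*(a) if $p_t\ge1/2$ and $q_t\ge1/2$, then $q_t^+\ge q_t-1/W$;*

*(b) $q_t\ge q_t^+-2000/W$.*

**Lemma 4.4 (Equilibria reach the last epoch).** *Every $\delta$-equilibrium of the plan game has $p_T\ge0.9$.*

*Proof.* Put $w_j=1+4hj$, which lies in $[1,2]$ for $j\le2T$. Omit from $V_{\rm out}$ the additive term that depends only on the opponent's epoch. A true plan of Alice in epoch $t$ then has expected outer payoff
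$$u_t=w_{2t}q_t+w_{2t-1}q_{t-1}^+-3ht .$$
A plan of Bob in epoch $t$ has expected outer payoff at most
$$v_t=w_{2t}p_t+w_{2t+1}p_{t+1}-3ht,$$
with equality when $(c,c')=(c_t,c_{t+1})$. By (1) and (R), for any two epochs $t,t'$ available to the player concerned,
$$u_{t'}-u_t\ge\tfrac{401}W\ \Rightarrow\ p_t\le\tfrac1W,\qquad v_{t'}-v_t\ge\tfrac{401}W\ \Rightarrow\ \bar q_t\le\tfrac1W. \tag{2}$$

The *rate* of a plan is its probability of matching the opponent's random plan. Let $\mu$ be the overall probability of a match. By (1), the equilibrium condition and (R), the following hold for each player.

- (i) Every plan has rate at most $\mu+0.05$.
- (ii) The plans of rate at most $\mu-0.05$ have mass at most $100\delta<1/W$.

*Case 1: $\mu\le0.55$.* By (i), all $p_t$ and $q_t^+$ are at most $0.6$. We eliminate epochs from the top, starting from $\bar q_T=0$.

Suppose $t\ge2$ and $\bar q_t\le1/W$. By Lemma 4.3(b),
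$$u_{t-1}-u_t\ge w_{2t-2}\Big(q_{t-1}^+-\tfrac{2000}W\Big)-w_{2t-1}q_{t-1}^+-\tfrac2W+3h\ge0.6h-\tfrac{4002}W .$$
Since $0.6h=6000/W$, (2) gives $p_t\le1/W$.

Suppose $2\le t\le T-1$ and $p_{t+1}\le1/W$. Then
$$v_{t-1}-v_t\ge-4hp_t-\tfrac2W+3h\ge0.6h-\tfrac2W,$$
so $\bar q_t\le1/W$. By induction, $p_t\le1/W$ for all $t\ge2$.

A plan of Alice that is not true has epoch greater than $K$ and never matches. Moving it to epoch $1$ gains at least $3hK-400/W\ge10^{-3}$, so these plans have mass at most $1000\delta$. Hence $p_1\ge1-T/W-1000\delta>0.6$, a contradiction.

*Case 2: $\mu>0.55$.* A plan of Bob cannot match two plans of Alice whose epochs differ by two or more. Alice's plans of rate greater than $1/2$ therefore lie in two consecutive epochs, and by (ii) they have mass at least $1-100\delta$. A single plan of Bob matches all of them, so (i) gives $\mu\ge0.94$. By (ii), each player has mass less than $1/W$ on plans of rate at most $0.89$.

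We eliminate epochs from the bottom, starting from $\bar q_0=0$. Suppose $t\le T-1$ and $\bar q_{t-1}\le1/W$, but $p_t>1/W$. Then $q_t+q^+_{t-1}>0.89$, so $q_t\ge0.88$. We claim that $q_t^+\ge q_t-1/W$. If $p_t\ge1/2$, this is Lemma 4.3(a). Otherwise, Bob's plans in epoch $t$ with $c=c_t$ and $c'\neq c_{t+1}$ have rate $p_t<1/2$, so their mass is less than $1/W$. Consequently
$$u_{t+1}-u_t\ge w_{2t+1}\Big(q_t-\tfrac1W\Big)-w_{2t}q_t-\tfrac2W-3h\ge0.52h-\tfrac4W,$$
which contradicts (2). Thus $p_t\le1/W$.

Suppose next that $t\le T-2$ and $p_t\le1/W$, but $\bar q_t>1/W$. Then $p_t+p_{t+1}>0.89$, so $p_{t+1}\ge0.88$ and
$$v_{t+1}-v_t\ge4hp_{t+1}-\tfrac2W-3h\ge0.52h-\tfrac2W .$$
This again contradicts (2). Thus $\bar q_t\le1/W$.

By induction, $p_t\le1/W$ for all $t<T$. Alice's plans that are not true have rate zero, so their mass is less than $1/W$. Therefore $p_T\ge1-T/W\ge0.9$. ∎

The plan game has a payoff that depends on both inputs, and it has far too many plans to use them as actions. The next lemmas realize it with a fixed matrix. The first one handles the long signals.

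**Lemma 4.5 (Signals in mixed strategies).** *Let $D,L$ be positive integers and $\eta\in(0,1]$, with $1000/\eta^2\le LD^2\le2^L$. Put $\lambda=1/(2D)$. There are a square matrix $E$ of order at most $2^{6L}+1$ with entries in $\{0,\pm1\}$, an integer $\ell\ge\eta^2D^2L^2/500$, and probability vectors $x_f,y_f$ for $f\in\{0,1\}^\ell$, such that*
$$\big|x_f^\top Ey_{f'}-\lambda\mathbf 1[f=f']\big|\le\eta\lambda\qquad\text{for all }f,f'.$$
*The matrix has a zero row and a zero column.*

Given $m$, set $L=\lfloor(\log m)/7\rfloor$ and $\nu=\lfloor L/\Gamma\rfloor$, where $\Gamma$ is a sufficiently large absolute constant. When $m$ exceeds a suitable fixed power of $W$, the requirement $2^\nu\ge W^{14}$ holds and $\nu=\Theta(\log m)$.

**Lemma 4.6 (A fixed matrix).** *There is a square matrix $A$ of order less than $m$, independent of $\alpha$ and $\beta$, with entries bounded in absolute value by $B=8000$, that has the following property. Each plan $\sigma$ has a mixed strategy $x_\sigma$ computable from $\alpha$, and each plan $\tau$ has a mixed strategy $y_\tau$ computable from $\beta$, such that whenever $z$ encodes a chain,*
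$$|x_\sigma^\top Ay_\tau-V(\sigma,\tau)|\le\delta/4 .$$
*Some rows of $A$, called color actions, are labeled by pairs $(t,c)$. The strategy $x_\sigma$ puts mass $1/5$ on one color action, labeled by the pair of $\sigma$, and no mass on the others.*

**Lemma 4.7 (Linear constraints).** *There are a cost matrix $C\in[0,1]^{m\times m}$, independent of $\alpha$ and $\beta$, and polytopes $S_1(\alpha),S_2(\beta)\subseteq\Delta$ with the following properties.*

1. *Each polytope is defined by affine constraints $g\le0$ with $\max_\Delta g=1$, and one point satisfies $g\le-1$ for all of them.*
2. *Suppose that $z$ encodes a chain and $\epsilon\le\delta/C_1$, where $C_1\ge1$ is an absolute constant. In every weak $\epsilon$-equilibrium with common cost $C$, Alice's most likely color action has label $(T,c_T)$.*

**Theorem 4.8 (Main Theorem).** *There are constants $\epsilon_0,C_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and $m\ge\epsilon^{-C_0}$. Finding an $\epsilon$-equilibrium of a two-player, $m$-action potential game with private convex constraints takes*
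$$\Theta(\epsilon^{-3}\log^2m)\ \text{bits of communication, and}\quad\Theta(\epsilon^{-3}\log m)\ \text{rounds of repeated play}.$$
*The lower bounds hold for weak $\epsilon$-equilibria, for one public cost matrix shared by both players, and for linear constraints as in Lemma 4.7(1).*

*Proof.* The upper bounds follow from Proposition 4.1, since $\log(m/\epsilon)=O(\log m)$.

For the lower bounds, let $W$ be the largest multiple of $10^7$ with $W^{-2}\ge C_1\epsilon$. Then $W=\Theta(\epsilon^{-1/2})$, and the conditions on $W$ and $m$ hold for suitable $\epsilon_0$ and $C_0$. Given $\alpha$ and $\beta$, the players construct $S_1(\alpha)$ and $S_2(\beta)$ without communication and run the equilibrium protocol. Alice then announces the color of her most likely color action, using $\nu$ bits.

By Lemma 4.7, this solves the two-party chain problem. By Lemma 4.2, it uses $\Omega(W^6\nu^2)=\Omega(\epsilon^{-3}\log^2m)$ bits. Dividing by $2\lceil\log m\rceil$ gives the bound on rounds. ∎

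The theorem also limits methods that, like IGD, receive gradients.

**Corollary 4.9 (Gradient methods).** *Let $\epsilon,m$ be as above and let $0<\gamma\le1$. Consider a method in which, at every iteration, each player chooses a mixed strategy and receives their own cost gradient up to an error of $\gamma$ in each coordinate. Suppose that for every instance and every rule for choosing these errors, with probability at least $2/3$, one of the first $R$ iterates is a weak $\epsilon$-equilibrium. Then $R=\Omega(\gamma^2/\epsilon^3)$.*

For $\gamma=\epsilon/8$ this is $\Omega(1/\epsilon)$. SBR attains that bound when its estimates are replaced by the given gradients.

## 5 Conclusions

Private constraints alone make a two-player game with identical interests as expensive to solve as any constrained potential game, and sampled best responses are optimal up to a constant factor. Our hard instances use many constraints, which is unavoidable by Proposition A.1(b), and their number of actions is a large power of $1/\epsilon$. The optimal bounds for few constraints, for few actions, and for a growing number of players remain open.

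## A Additional Propositions

The following bounds use standard arguments and are included for comparison.

**Proposition A.1.** *Two players can find an $\epsilon$-equilibrium with:*

*(a) $\lceil\log m\rceil$ bits, if the cost is common and public and Alice is known to be unconstrained;*

*(b) $O((d+1)\epsilon^{-1}\log(m/\epsilon))$ bits, in a potential game with at most $d$ linear constraints per player;*

*(c) $O(\epsilon^{-2}\log m)$ rounds of play, in a zero-sum game with arbitrary convex constraints.*

*Proof.* (a) Bob minimizes the cost over $\Delta\times S_2$. He can take Alice's strategy to be pure, and he sends it to her.

(b) Run SBR using only vertices of the feasible sets. A vertex has at most $d+1$ nonzero coordinates. In place of sampling, send it to $\ell_1$-accuracy $\epsilon/8$, using $O((d+1)\log(m/\epsilon))$ bits.

(c) Each player runs follow-the-regularized-leader with the entropy regularizer on their own feasible set, against the opponent's sampled actions. After $R$ rounds both regrets are $O(\sqrt{R\log m})$ [18]. By Azuma's inequality, with probability at least $2/3$, replacing the sampled actions by the underlying mixed strategies changes the regrets by $O(\sqrt{R\log m})$. The average strategies are feasible, and their duality gap is the sum of the two regrets divided by $R$. ∎

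## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 4.2

Choose $P_K,\dots,P_T$ independently and uniformly. Choose each hint uniformly among the solutions of its equation. We show that a deterministic decision tree with fewer than $KWH/8$ queries finds $c_T$ with probability at most $1/10$.

Run the tree against a modified oracle with a counter $t^*$, initially $K$. Hint $k$ of the record $(t^*,c_{t^*})$ becomes *open* once $H/4$ of its bits have been queried at the current value of the counter. When $W/2$ hints are open, the counter increases by one. The oracle answers truthfully, except that it answers $0$ to:

- every query to a record $(t,c)$ with $t>t^*$;
- every query to a test bit $(k,\pi)$ of the record $(t^*,c_{t^*})$ while hint $k$ is not open.

Each increase takes at least $WH/8$ queries, so the counter stays below $T$.

Let the *history* consist of the answers so far, the polynomials $P_t$ for $t<t^*$, and the values $P_{t^*}(k)$ for the open hints. The first $H/4$ bits read from a hint are uniform whatever value it encodes. Its later bits depend on the polynomials only through a value already in the history. Conditional on the history, $P_{t^*}$ is therefore uniform among polynomials taking the revealed values, and the later polynomials are independent and uniform.

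Fewer than $W/2$ values of $P_{t^*}$ are revealed, so its value at any other single point is uniform. In particular, each $c_t$ with $t>t^*$ is uniform, as is each $P_{t^*}(k)$ whose hint is not open.

An answer can be untruthful only if the query names one of these uniform values. This has probability at most $1/N$ per query. The output of the modified run equals $c_T$ with probability $1/N$. The real and modified runs agree until the first untruthful answer, so the real success probability is at most $(KWH/8+1)/N\le1/10$.

By Yao's principle, the randomized query complexity with error $1/2$ is at least $KWH/8$. Since $z$ has at most $N^3$ bits, Theorem C.1 applies when $\kappa$ is large enough. It gives $\Omega(KWHb)=\Omega(W^6\nu^2)$ bits. ∎

### B.2 Proof of Lemma 4.3

**Part (a).** Measure gains in units of $\delta$, so that by (R) a gain of $\gamma$ bounds the mass by $1/\gamma$. Call a plan *active* if it begins with $(t,c_t)$. A filled slot $k$ of an active plan is *correct* if it holds $P_t(k)$, and *wrong* otherwise.

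To *clean* an active plan of Bob, empty its wrong slots, and remove its forward signal if that signal refers to a wrong slot. Cleaning never lowers the payoff, for three reasons.

- Wrong slots contribute nothing to $J$.
- Alice's signal for $(t,c_t,k)$ decodes to $P_t(k)$, so a removed signal never equals hers.
- If completeness is lost, the slots came from a polynomial other than $P_t$. More than $W/2$ of them were then wrong, and emptying them saves more than the bonus $2W$.

We prove by induction on $k$ that, with probability at least $1/4$, Bob's plan is active and has slot $k$ correct. Let $1\le k\le W+1$, and assume this for all $j<k$.

Given an active plan of Alice, empty its wrong slots and then fill every empty slot $j<k$ correctly. Each emptying gains $40$, and each filling gains at least $320/4-40=40$. The change of forward signal loses at most $20$, and nothing else changes. So a plan that is altered gains at least $20$. Consequently:

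> $(*)$ Alice has mass at least $p_t-1/20$ on active plans with no wrong slot and with slots $1,\dots,k-1$ filled.

Suppose $k\le W$. A plan as in $(*)$ either has slot $k$ correct or sends $f^*=(t,c_t,k,\alpha_{t,c_t,k})$. Let $\rho$ be Alice's mass on active plans with slot $k$ correct, and let $\rho'$ be her mass on plans sending $f^*$. Then $\rho+\rho'\ge p_t-1/20$.

Take an active plan of Bob whose slot $k$ is not correct. Clean it, fill slot $k$ correctly, and set its forward signal to $f^*$. The cleaned plan was not complete. Its old signal differed from $f^*$, so it equaled Alice's with probability at most $p_t-\rho'$. The gain is at least
$$320\rho-4+20\rho'-20(p_t-\rho')\ \ge\ 40(\rho+\rho')-20p_t-4\ \ge\ 20p_t-6\ \ge\ 4 .$$
These plans have mass at most $1/4$. Since $q_t\ge1/2$, the induction step follows.

Now apply $(*)$ with $k=W+1$. With probability at least $0.45$, Alice's plan is active and has every slot correct. Take an active plan of Bob with $c'\ne c_{t+1}$ and clean it. The result is not complete, because $P_t(0)\neq c'$. Fill its empty slots correctly, each of which gains at least $320\cdot0.45-4>0$. Then set $c'=c_{t+1}$ and remove the backward signal. This earns $2W$, loses at most $W$, and does not lower $V_{\rm out}$. Hence these plans have mass at most $1/W$, which proves (a).

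**Part (b).** Consider Bob's plans in epoch $t$ with $c'=c_{t+1}$ and $c\ne c_t$. It suffices to bound their mass by $2000/W$. They exist only if $t>K$.

Suppose $p_{t+1}\ge10^{-3}$. For such a plan $J=0$, and any completeness bonus is outweighed by the cost of the slots. Its backward signal never equals Alice's, since hers decodes to $c_t$. Replace it by the plan with colors $(c_t,c_{t+1})$, empty slots, no forward signal, and backward signal $(t+1,c_{t+1},\alpha^\leftarrow_{t+1,c_{t+1}})$. The outer payoff does not decrease, and the inner payoff rises by at least $\delta(Wp_{t+1}-20)\ge\delta W/2000$. Now (R) gives the bound.

Suppose instead that $p_{t+1}<10^{-3}$. Such a plan matches with probability $p_{t+1}$. Moving to epoch $1$ gains at least $3hK-2p_{t+1}-400/W\ge10^{-4}$. The mass is then at most $10^4\delta\le2000/W$. ∎

### B.3 Proof of Lemma 4.5

Put $k=LD^2$, $Q=2^{5L}$ and $d=\lfloor\eta^2k/1000\rfloor\ge1$. Identify $[k]$ with a subset of $\mathbb F_Q$. Take a matrix of independent uniform signs whose rows and columns are indexed by $[k]\times\mathbb F_Q$. The first coordinate is the *group*. Write $\Sigma(\mathcal R,\mathcal C)$ for the sum of the entries in a set of rows $\mathcal R$ and a set of columns $\mathcal C$.

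For a polynomial $P$ over $\mathbb F_Q$ of degree less than $d$, let $\mathcal R_P=\{(i,P(i)):i\in[k]\}$. From each group of columns, select the first column with the largest sum over $\mathcal R_P$. Let $\mathcal C_P$ be the set of $k$ selected columns. It depends only on the entries in the rows $\mathcal R_P$.

*Diagonal terms.* Split $\mathcal R_P$ into $L$ blocks of $D^2$ rows. By Fact C.2, a fixed column has sum at least $D/2$ on every block with probability at least $16^{-L}$. A group of $32^L$ columns contains no such column with probability at most $e^{-2^L}\le e^{-k}$.

Call $P$ *good* if $\Sigma(\mathcal R_P,\mathcal C_P)\ge kLD/2=\lambda k^2$. It fails to be good with probability at most $ke^{-k}\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the polynomials are good.

*Off-diagonal terms.* Put $\theta=\eta\lambda k^2/2$, so that $\theta^2=\eta^2Lk^3/16\ge62Ldk^2$. Let $P\ne P'$. The entries in the rows $\mathcal R_P\setminus\mathcal R_{P'}$ are independent of $\mathcal C_{P'}$. By Fact C.2,
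$$\Pr\big[|\Sigma(\mathcal R_P\setminus\mathcal R_{P'},\mathcal C_{P'})|>\theta\big]\le2e^{-31Ld}.$$
The intersection $\mathcal R_P\cap\mathcal R_{P'}$ has fewer than $d$ rows. For each fixed set $\mathcal C$ with one column per group,
$$\Pr\big[|\Sigma(\mathcal R_P\cap\mathcal R_{P'},\mathcal C)|>\theta\big]\le2e^{-31Lk}.$$
There are at most $Q^{2d}\le e^{7Ld}$ pairs and $Q^k\le e^{4Lk}$ such sets $\mathcal C$. A union bound shows that, with probability greater than $3/4$, we have $|\Sigma(\mathcal R_P,\mathcal C_{P'})|\le\eta\lambda k^2$ for all $P\ne P'$.

Fix a matrix with both properties, and add a zero row and a zero column. For good $P$, let $x_P$ be uniform on $\mathcal R_P$. Let $y_P$ be uniform on $\mathcal C_P$, mixed with the zero column so that $x_P^\top Ey_P=\lambda$. This mixing only shrinks the off-diagonal terms. There are at least $Q^d/2\ge2^{4Ld}$ good polynomials, and $\ell=4Ld\ge\eta^2D^2L^2/500$. ∎

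### B.4 Proof of Lemma 4.6

Each player's actions form five disjoint *registers*. A plan specifies a distribution in each register, and its mixed strategy gives each register mass $1/5$. The matrix $A$ is block diagonal, and its blocks are $25$ times the matrices below. Thus $x_\sigma^\top Ay_\tau$ is the sum of the five register payoffs. Inner products $\langle\cdot,\cdot\rangle$ in this proof are taken mod $2$ and read as $0$ or $1$.

1. *Colors.* Alice's actions are triples $(t,c,a)$ with $a\in\{0,1\}^b$. These are the color actions. Bob's actions are tuples $(\tilde t,\tilde c,\tilde c',a_1,a_2)$. A plan plays its own epoch and colors, together with the player's blocks for the corresponding flags. The entry is $1+4h(t+\tilde t)$ times $\langle a,a_1\rangle$ if $(t,c)=(\tilde t,\tilde c)$, and the same factor times $\langle a,a_2\rangle$ if $(t,c)=(\tilde t+1,\tilde c')$. Otherwise it is zero. This gives the match term of $V_{\rm out}$.

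2. *Slots.* The actions are tuples $(t,c,k,\pi,a)$ and a null action with zero payoff. A plan draws $k$ uniformly from $[W]$. If slot $k$ is empty, it plays the null action. Otherwise it plays $(t,c,k,s(k),a)$, where $a$ is the player's block for the corresponding test bit. The entry is $320\langle a,a'\rangle$ when the first four coordinates agree, and zero otherwise. This gives $320J/W^2=320\delta J$.

3. *Forward signals.* Use $40E$, where $E$ comes from Lemma 4.5 with $D=W^2$ and $\eta=1/160$. An absent signal is represented by the zero row or column. This gives $20\delta\,\mathbf 1[f_\sigma=f_\tau]$ with error at most $\delta/8$.

4. *Backward signals.* Use $2E$ in the same way, with $D=W$ and $\eta=1/(8W)$. This gives $W\delta\,\mathbf 1[r_\sigma=r_\tau]$ with error at most $\delta/8$.

5. *Remaining terms.* These have the form $\varphi(\sigma)+\psi(\tau)$ with $|\varphi|,|\psi|\le1$, and each player can compute their own term. Give each player the actions $\pm1$, and let the entry be their sum. The players use distributions with means $\varphi(\sigma)$ and $\psi(\tau)$.

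All entries of $A$ are at most $25\cdot320=B$ in absolute value. It remains to check the sizes.

For large $\Gamma$ we have $L\ge64000$ and $LW^4\le2^L$, so Lemma 4.5 applies in both cases. A forward signal has at most $3\nu+Hb\le4\kappa W^4\nu^2$ bits, and the available length is at least $W^4L^2/(500\cdot160^2)$. A backward signal has at most $3\kappa\nu^2$ bits, and the available length is at least $L^2/32000$. Both fit when $\Gamma$ is large.

The first two registers have at most $N^42^{2b}\le2^L$ actions each. The total number of actions is at most $2(2^{6L}+1)+2^{L+1}+2<2^{7L}\le m$. ∎

### B.5 Proof of Lemma 4.7

Pad $A$ with zero rows and columns to order $m$, and call one of each player's new actions $\bot$. Define
$$\hat A_{ij}=A_{ij}-6B\,\mathbf 1[i=\bot]-6B\,\mathbf 1[j=\bot],\qquad C_{ij}=\frac{B-\hat A_{ij}}{14B}\in[0,1].$$
Let $X$ and $Y$ be the convex hulls of the $x_\sigma$ and of the $y_\tau$. Let $Z=\{x\in\Delta:x(\bot)\ge1/2\}$. Set $S_1=\operatorname{conv}(X\cup Z)$ and $S_2=\operatorname{conv}(Y\cup Z)$.

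Describe each $S_i$ by finitely many affine inequalities $g\le0$. Discard those that hold on all of $\Delta$, and scale the others so that $\max_\Delta g=1$. If $x^*$ attains this maximum, then $(x^*+e_\bot)/2\in Z$, so $g(e_\bot)\le-1$. This proves the first claim.

Let $(x,y)$ be a weak $\epsilon$-equilibrium. The strategy $x^1=(x+\epsilon e_\bot)/(1+\epsilon)$ is feasible and satisfies $\|x^1-x\|_1\le2\epsilon$. Define $y^1$ in the same way. Then $(x^1,y^1)$ is an $O(\epsilon)$-equilibrium for the payoff $\hat A$.

Write $x^1=(1-\omega)x^2+\omega x^3$ with $x^2\in X$ and $x^3\in Z$. Against any strategy of Bob, every point of $X$ earns at least $B$ more than every point of $Z$. Deviating to $x^2$ gains at least $\omega B$, so $\omega=O(\epsilon)$. The same argument applies to Bob.

We obtain $(x^2,y^2)\in X\times Y$, within $O(\epsilon)$ of $(x,y)$ in $\ell_1$, that is an $O(\epsilon)$-equilibrium of $A$ on $X\times Y$. For large $C_1$, its error is at most $\delta/2$. Write $x^2$ and $y^2$ as mixtures of plans. By Lemma 4.6, these mixtures form a $\delta$-equilibrium of the plan game, so $p_T\ge0.9$ by Lemma 4.4.

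All true plans in epoch $T$ use the same color action. Hence $x$ gives that action mass at least $0.18-O(\epsilon)$, and gives all other color actions together at most $0.02+O(\epsilon)$. ∎

### B.6 Proof of Corollary 4.9

Run the method on the instances of Lemma 4.7. By Hoeffding's inequality, for every $y\in\Delta$ there is a list of $O(\gamma^{-2}\log m)$ columns of $C$ whose average is within $\gamma$ of $Cy$ in every coordinate. The matrix is public, so Bob can find such a list and send it, and Alice can do the same with rows. One iteration is thereby simulated with $O(\gamma^{-2}\log^2m)$ bits.

After each iteration, Alice sends the color $c$ of her most likely color action, together with her block for the flag of the record $(T,c)$. Bob replies with the value of that flag. This takes $O(\log m)$ further bits and tests whether $c=c_T$.

With probability at least $2/3$, one of these tests succeeds. Lemma 4.2 now gives $R\gamma^{-2}\log^2m=\Omega(\epsilon^{-3}\log^2m)$. ∎

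## C Standard Background

The next statement is Theorem 1.2 of [7], specialized to the inner product mod $2$ on $b$ bits, whose discrepancy is at most $2^{-b/2}$.

**Theorem C.1 (Lifting [7]).** *There is a constant $c$ with the following property. Let $\mathcal P$ be a search problem on $n_0$ bits, and let $b\ge c\log n_0$. Suppose that each input bit is given as the inner product mod $2$ of $b$-bit blocks held by two parties. Then every public-coin protocol for the resulting problem with error $1/3$ uses $\Omega((R-O(1))\,b)$ bits, where $R$ is the randomized query complexity of $\mathcal P$ with error $1/3+2^{-b/16}$.*

**Fact C.2.** *If $\Sigma$ is a sum of $r\ge1$ independent uniform signs, then*
$$\Pr[|\Sigma|>\theta]\le2e^{-\theta^2/(2r)}\qquad\text{and}\qquad\Pr[\Sigma\ge\sqrt r/2]\ge3/32 .$$

The first bound is Hoeffding's inequality. The second follows from symmetry and the Paley–Zygmund inequality applied to $\Sigma^2$, using $\mathbb E\Sigma^4\le3r^2$.
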